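# Tight performance bounds for the relaxed linear program on linear systems with smooth strongly convex costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relaxed linear program (RLP) of Martinelli, Gargiani and Lygeros exchanges expectation and minimization in the Bellman equation for $q$-functions. On linear quadratic problems this only raises the constant term of the $q$-function, from $e$ to $\hat e$, and the optimal policy is retained. In this work, we determine how much is lost when the cost is not quadratic. We consider the exact solution of the RLP for unconstrained linear systems with at most $n$ states ($n\ge2$), additive noise and discount factor $\gamma$. The Hessian of the stage cost is within factors $1\pm\varepsilon$ of that of a positive definite quadratic. With $N=\min\{n,1/(1-\gamma)\}$, the worst-case suboptimality of the extracted policy, in units of $\hat e+e$, is of order $\min\{\varepsilon,\varepsilon^2(1+\log N)^2\}$. As $N\to\infty$, it is asymptotic to $(\varepsilon\log N/\pi)^2$ if $\varepsilon\log^2N\to0$, and to $2\varepsilon$ if $\varepsilon\log^2N\to\infty$. Moreover, for every $\varepsilon>0$ there are two-state problems on which the policy costs an arbitrarily large multiple of the optimum.

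*Keywords:* Approximate dynamic programming, Optimal control, Linear programming, Stochastic systems, Performance bounds

## 1 Introduction

The linear programming (LP) approach to optimal control goes back to Manne [1], and has become one of the standard tools of approximate dynamic programming [2]. When no model is available it is convenient to optimize over $q$-functions, from which a policy can be read off directly. For stochastic systems, however, the Bellman equation for $q$-functions has a minimum inside an expectation. Its usual linearization therefore carries a second unknown function and a second family of constraints [3].

Martinelli, Gargiani and Lygeros [4] removed both by exchanging the minimum and the expectation. The resulting *relaxed linear program* (RLP) overestimates the optimal $q$-function. Their main result is that, for linear quadratic (LQ) problems, the error is a constant, so the policy is still optimal. This was extended to affine systems with generalized quadratic costs in [5], while later work has addressed the boundedness of sampled programs [6,7]. Two of the questions raised in [4] are what happens beyond the LQ assumptions, and how the solution is linked to the online performance of its policy.

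In this context, our work focuses on linear systems with smooth and strongly convex costs. To the best of our knowledge, the only guarantees that apply to the RLP there are the generic ones for greedy policies [8,9]; see [10] for a recent sharpness result of this type. These take the approximation error or Bellman residual as given, and do not say which errors the relaxation can produce. The relaxed operator itself is familiar from other settings. It is the fast informed bound update [11] with no observations, and the Bellman operator of a problem with a one-step delay [12]. The effect of delay on the optimal value is discussed in [13]. Our question is different, because the RLP policy plans for a delay but is then run without one.

The contributions of this work are the following, with $\varepsilon$, $N$, $e$ and $\hat e$ as in the abstract.

- An upper bound of order $\min\{\varepsilon,\varepsilon^2(1+\log N)^2\}(\hat e+e)$ on the suboptimality of the RLP policy. It is uniform in the initial state and holds for all i.i.d. zero-mean noise with finite covariance.
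- A family of two-input systems that matches this order for all $\varepsilon$, $\gamma$ and $n\ge2$. The loss is thus of second order in $\varepsilon$ for a fixed dimension or horizon, but of first order when both are large.
- The sharp constants $1/\pi^2$ and $2$ in the two asymptotic regimes.
- Two-state examples showing that the RLP has no multiplicative guarantee for any $\varepsilon>0$, although the regulator that ignores the non-quadratic part of the cost has one.

The logarithm has the same origin as in triangular truncation of matrices [14], which also governs the Gauss–Seidel method [15]. Our upper bound adapts the proof of Bernstein's theorem on absolutely convergent Fourier series, and our lower bound uses Fejér's bounded polynomials with large partial sums [16]. In the next section, we set up the problem.

## 2 Problem formulation

### 2.1 Mathematical preliminaries

Throughout, $\varepsilon\in(0,1)$ and logarithms are natural.

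**Definition 1.** A continuous function $f$ is *$\varepsilon$-close* to a quadratic form $p$ if $f-(1-\varepsilon)p$ and $(1+\varepsilon)p-f$ are convex.

Every strongly convex function with Lipschitz gradient is $\varepsilon$-close to a multiple of the squared norm, for some $\varepsilon<1$.

**Lemma 1.** *Let $f$ be $\varepsilon$-close to $\|\cdot\|^2$ on a real Hilbert space.*

*(a) The function $f$ is differentiable, and $a\mapsto a-\frac12\nabla f(a)$ is $\varepsilon$-Lipschitz.*

*(b) On each closed affine set, $f$ has a unique minimizer $\bar a$, and on that set*
$$(1-\varepsilon)\|a-\bar a\|^2\le f(a)-f(\bar a)\le(1+\varepsilon)\|a-\bar a\|^2 .$$

*(c) If the space is an orthogonal sum and $\mathcal C$ is a closed affine subset of the second summand, then $a\mapsto\min_{b\in\mathcal C}f(a,b)$ is $\varepsilon$-close to $\|a\|^2$.*

**Proof.** If $h$ and $\frac\beta2\|\cdot\|^2-h$ are continuous and convex, then $h$ is differentiable and $\nabla h$ is $1/\beta$-cocoercive [17, Thm. 18.15]. Equivalently, $\nabla h-\frac\beta2\mathrm{Id}$ is $\frac\beta2$-Lipschitz. Taking $h=f-(1-\varepsilon)\|\cdot\|^2$ and $\beta=4\varepsilon$ gives (a). Part (b) follows from strong convexity and the tangent inequalities at $\bar a$ for the two functions in Definition 1. For (c), a partial minimum of a jointly convex function is convex, and an infimum of concave functions is concave. ∎

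### 2.2 Stochastic optimal control

Consider the system
$$x_{t+1}=Ax_t+Bu_t+\xi_t,\qquad x_t\in\mathbb R^{n_x},\quad u_t\in\mathbb R^{n_u},\tag{1}$$
and write $z=(x,u)$. Given a discount factor $\gamma\in(0,1)$, a policy $\pi$ has cost $v_\pi(x)=\mathbb E\sum_{t\ge0}\gamma^t\ell(z_t)$ from $x_0=x$. We denote the optimal cost and policy by $v^*$ and $\pi^*$. We use the Bellman equation and the principle of optimality for nonnegative costs [18, Ch. 9] without further mention.

**Assumption 1.** The pair $(\sqrt\gamma A,\sqrt\gamma B)$ is stabilizable. The $\xi_t$ are i.i.d. with zero mean and covariance $\Sigma\ne0$. The cost $\ell\ge0$ is $\varepsilon$-close to $\ell_0(z)=z^\top Lz$, where $L\succ0$.

We call the problem with cost $\ell_0$ *nominal*. Let $P\succ0$ solve its Riccati equation, that is,
$$Q=L+\gamma[A\;B]^\top P[A\;B],\qquad K=-Q_{uu}^{-1}Q_{ux},\qquad P=Q_{xx}-K^\top Q_{uu}K .$$

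### 2.3 The relaxed program and its policy

Let $x^+=Ax+Bu+\xi$. The Bellman operator and its relaxation are
$$\mathcal Fq(z)=\ell(z)+\gamma\,\mathbb E\inf_wq(x^+,w),\qquad \hat{\mathcal F}q(z)=\ell(z)+\gamma\inf_w\mathbb E\,q(x^+,w).$$
The RLP maximizes the integral of $q$ against a positive measure, over measurable functions of at most quadratic growth, subject to
$$q(z)\le\ell(z)+\gamma\,\mathbb E\,q(x^+,w)\qquad\forall(z,w).\tag{2}$$
We verify in Proposition 1 that (2) has a pointwise greatest solution $\hat q$, which therefore solves the RLP. Set
$$\hat v(x)=\min_u\hat q(x,u),\qquad\hat\pi(x)=\arg\min_u\hat q(x,u).$$

For the nominal problem, the optimal $q$-function is $z^\top Qz+e$, and the solution of the RLP is $z^\top Qz+\hat e$ [4, Thm. 3]. Here
$$e=\frac{\gamma\,\mathrm{Tr}(P\Sigma)}{1-\gamma},\qquad\hat e=\frac{\gamma\,\mathrm{Tr}(Q_{xx}\Sigma)}{1-\gamma},\qquad\Delta e=\hat e-e\ge0 .\tag{3}$$
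These symbols always refer to the nominal problem.

**Definition 2.** The *loss* of the RLP is $\mathcal R=\sup_x\,(v_{\hat\pi}(x)-v^*(x))$. The *worst-case relative loss* $\rho(\varepsilon,\gamma,n)$ is the supremum of $\mathcal R/(\hat e+e)$ over all problems that satisfy Assumption 1 with $n_x\le n$. We write $N=\min\{n,1/(1-\gamma)\}$.

## 3 The relaxed program as a delayed problem

Separate linear changes of the state and input coordinates do not affect $\mathcal R$, $e$ or $\hat e$. In Sections 3 and 4 we may therefore assume $P=I$ and $Q_{uu}=I$, so that
$$\ell_0(x,u)+\gamma|Ax+Bu|^2=z^\top Qz=|x|^2+|u-Kx|^2.\tag{4}$$
We describe inputs by $a_t=u_t-Kx_t$. Then $x_{t+1}=A_Kx_t+Ba_t+\xi_t$ with $A_K=A+BK$. By (4) and $L\succ0$, the matrix $\sqrt\gamma\,[A_K\;B]$ has norm less than one.

Let $\mathcal G_t=\sigma(\xi_0,\dots,\xi_{t-1})$, with $\mathcal G_0$ and $\mathcal G_{-1}$ trivial. Let $\mathcal H$ be the Hilbert space of adapted sequences with
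$$\|a\|^2=\sum_{t\ge0}\gamma^t\,\mathbb E|a_t|^2<\infty .$$
The cost $J(x,a)=\mathbb E\sum_t\gamma^t\ell(z_t)$ is finite exactly when $a\in\mathcal H$, and in that case $\sum_t\gamma^t\mathbb E|z_t|^2<\infty$. For a set of times $I$, we obtain $a_I$ from $a$ by setting the entries outside $I$ to zero.

**Lemma 2.** *The function $J$ is $\varepsilon$-close to $|x|^2+\|a\|^2$. Let $g(x,a)=a-\frac12\nabla_aJ(x,a)$. For any two trajectories driven by the same noise, and any $s\ge0$,*
$$\|(g(x,a)-g(x',a'))_{\ge s}\|^2\le\varepsilon^2\Big(\gamma^s\,\mathbb E|x_s-x_s'|^2+\|(a-a')_{\ge s}\|^2\Big).\tag{5}$$

**Proof.** Summing (4) along the difference of the trajectories gives
$$\sum_{t\ge s}\gamma^t\,\mathbb E\,\ell_0(z_t-z_t')=\gamma^s\,\mathbb E|x_s-x_s'|^2+\|(a-a')_{\ge s}\|^2.\tag{6}$$
Since the trajectory is affine in $(x,a)$, the case $s=0$ proves the first claim.

Let $b\in\mathcal H$ vanish before time $s$, and let $\tilde z$ be the change in the trajectory caused by adding $b$ to the input sequence. By polarization of (6),
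$$\langle g(x,a)-g(x',a'),b\rangle=\sum_{t\ge s}\gamma^t\,\mathbb E\Big[L(z_t-z_t')-\tfrac12\big(\nabla\ell(z_t)-\nabla\ell(z_t')\big)\Big]^\top\tilde z_t .$$
By Lemma 1(a) in the inner product defined by $L$, each integrand is at most $\varepsilon\,\ell_0(z_t-z_t')^{1/2}\ell_0(\tilde z_t)^{1/2}$. Cauchy–Schwarz and (6) give (5). ∎

An input is *delayed* if $u_t$ is $\mathcal G_{t-1}$-measurable. Define the orthogonal projection $(\Pi a)_t=\mathbb E[a_t\mid\mathcal G_{t-1}]$, and let $d_0=0$ and $d_t=-K\xi_{t-1}$ for $t\ge1$. Since $x_t-\xi_{t-1}$ is $\mathcal G_{t-1}$-measurable, $u_t$ is delayed exactly when $a_t-d_t$ is $\mathcal G_{t-1}$-measurable. The sequences that are delayed at all times thus form the closed affine set $\mathcal D=d+\Pi\mathcal H$.

**Proposition 1.** *The greatest solution of (2) is*
$$\hat q(x,u)=\min\{J(x,a):a\in\mathcal D,\ a_0=u-Kx\},\tag{7}$$
*and $\hat q=\hat{\mathcal F}\hat q$. The functions $\hat q$ and $\hat v$ are $\varepsilon$-close to $z^\top Qz$ and $x^\top Px$, respectively. The maps $\hat\pi(x)-Kx$ and $\pi^*(x)-Kx$ are Lipschitz with constant $\varepsilon/\sqrt{1-\varepsilon^2}$.*

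**Proof.** Define $\hat q$ by (7). Closeness, and hence quadratic growth, follows from Lemmas 1(c) and 2.

The function $\hat q$ is the optimal cost of the problem with state $z$, action $w$, successor state $(x^+,w)$ and cost $\ell(z)$. Its Bellman equation is $\hat q=\hat{\mathcal F}\hat q$, so $\hat q$ satisfies (2). For any other solution $q$, iterating (2) along the minimizer in (7) gives
$$q(z_0)\le\mathbb E\sum_{t<s}\gamma^t\ell(z_t)+\gamma^s\,\mathbb E\,q(z_s).$$
The last term tends to zero by quadratic growth, hence $q\le\hat q$.

The minimizers of $J(x,\cdot)$ on $\mathcal H$ and on $\mathcal D$ satisfy $a^*=g(x,a^*)$ and $\hat a=d+\Pi g(x,\hat a)$. By (5) with $s=0$, both are Lipschitz in $x$ with the stated constant. Their initial entries are $\pi^*(x)-Kx$ and $\hat\pi(x)-Kx$. ∎

Our first bound uses the classical Bellman residual argument [9].

**Theorem 1.** *Under Assumption 1, the residual $r=\hat q-\mathcal F\hat q$ satisfies*
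$$r_-\le r\le r_+,\qquad r_\pm=(1-\gamma)\big(\Delta e\pm\varepsilon(\hat e+e)\big),\tag{8}$$
*and $\mathcal R\le2\varepsilon(\hat e+e)$.*

**Proof.** With $\bar x=Ax+Bu$, we have
$$r(z)=\gamma\Big(\min_w\mathbb E\,\hat q(\bar x+\xi,w)-\hat v(\bar x)\Big)-\gamma\Big(\mathbb E\,\hat v(\bar x+\xi)-\hat v(\bar x)\Big).$$
By closeness and Jensen's inequality, $\mathbb E\,\hat q(\bar x+\xi,w)-\hat q(\bar x,w)$ lies between the two values $(1\pm\varepsilon)\mathrm{Tr}(Q_{xx}\Sigma)$ for every $w$. The same therefore holds for the first bracket. Similarly, the second bracket lies between $(1\pm\varepsilon)\mathrm{Tr}(P\Sigma)$. This proves (8).

Fix $x$ and define
$$J_s(a)=\mathbb E\Big[\sum_{t<s}\gamma^t\ell(z_t)+\gamma^s\hat q(z_s)\Big].$$
By the definition of $r$,
$$J_{s+1}(a)-J_s(a)=\gamma^{s+1}\,\mathbb E\big[\hat q(z_{s+1})-\hat v(x_{s+1})\big]-\gamma^s\,\mathbb E\,r(z_s).\tag{9}$$
The first term on the right is nonnegative, and it vanishes under $\hat\pi$. Under $\pi^*$ we have $J_0\ge\hat v(x)$ and $J_s\to v^*(x)$. Under $\hat\pi$ we have $J_0=\hat v(x)$ and $\liminf J_s\ge v_{\hat\pi}(x)$. Summing (9) gives
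$$\hat v\le v^*+\frac{r_+}{1-\gamma},\qquad v_{\hat\pi}\le\hat v-\frac{r_-}{1-\gamma},\tag{10}$$
and the result follows. ∎

## 4 Performance analysis for finite dimension and horizon

Next, we derive a bound of second order in $\varepsilon$. At each time, $\hat\pi$ applies the first entry of a plan that assumes all later inputs to be delayed. We show that successive plans form a curve of Hölder exponent $1/2$ in $\mathcal H$, and then estimate the diagonal of such a curve.

Fix the initial state and omit it from $J$ and $g$. Let $\alpha\in\mathcal H$ be the sequence generated by $\hat\pi$, and set
$$\delta=(1-\gamma)\hat e,\qquad\kappa=\frac{\sqrt{1+\varepsilon}+2\sqrt\varepsilon}{\sqrt{1-\varepsilon}},\qquad\eta=\varepsilon\kappa .$$
We will use that $r_+\le(1+\varepsilon)\delta$, $\;r_+-r_-\le4\varepsilon\delta$, $\;\frac{1+\varepsilon}{1-\varepsilon}\le\kappa^2$ and $\frac{\varepsilon}{\sqrt{1-\varepsilon^2}}\le\eta$.

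For $a\in\mathcal H$, let $a^{[s]}$ minimize $J$ among the sequences that agree with $a$ at times $t\le s$ and are delayed afterwards. By (7) and the first-order conditions,
$$J(a^{[s]})=J_s(a),\qquad a^{[s]}_{>s}=\big(d+\Pi g(a^{[s]})\big)_{>s}.\tag{11}$$
Write $g^s=g(\alpha^{[s]})$. Since $\hat\pi(x_s)$ minimizes $\hat q(x_s,\cdot)$, the plan $\alpha^{[s]}$ remains optimal when its entry at time $s$ is also free. Hence
$$\alpha_s=g^s_s\qquad\forall s\ge0.\tag{12}$$

**Proposition 2.** *For $0\le i<j$,*
$$\|\alpha^{[i]}-\alpha^{[j]}\|^2\le\kappa^2\delta\,\gamma^i(j-i).\tag{13}$$
*Moreover, $\|g^0-a^*\|\le\eta\sqrt{\hat e}$.*

**Proof.** Let $\mathcal C$ be the closed affine set of sequences that agree with $\alpha$ up to time $i$ and are delayed after time $j$. It contains both plans. Put $\Gamma=\sum_{i\le t<j}\gamma^t\le\gamma^i(j-i)$. By (9), every $a\in\mathcal C$ satisfies
$$J(a)\ge J_j(a)\ge J_i(\alpha)-r_+\Gamma .$$
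On the other hand, $J(\alpha^{[i]})=J_i(\alpha)$ and $J(\alpha^{[j]})=J_j(\alpha)\le J_i(\alpha)-r_-\Gamma$. The costs of the two plans therefore exceed $\min_{\mathcal C}J$ by at most $(1+\varepsilon)\delta\Gamma$ and $4\varepsilon\delta\Gamma$. Lemma 1(b) and the triangle inequality give (13).

By (10), $J(\alpha^{[0]})-J(a^*)\le(1+\varepsilon)\hat e$, so $\|\alpha^{[0]}-a^*\|\le\kappa\sqrt{\hat e}$. The last claim follows because $g$ is $\varepsilon$-Lipschitz and $g(a^*)=a^*$. ∎

**Lemma 3.** *Let $G_0=0,G_1,\dots,G_T$ be vectors in a Hilbert space with $\|G_i-G_j\|^2\le|i-j|$. Let $E_1,\dots,E_T$ be orthogonal projections with mutually orthogonal ranges. Then*
$$\sum_{j=1}^T\|E_jG_j\|^2\le T\Lambda_T^2,\qquad\Lambda_T=\frac{\log T}{\pi}+3 .$$

**Proof.** The case $T=1$ is immediate, so let $T\ge2$. Extend the sequence by $G_{j+T}=G_j+G_T$. Then $\tilde G_j=G_j-\frac jTG_T$ is $T$-periodic, and in the complexified space
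$$\tilde G_j=\sum_{k=0}^{T-1}\hat G_k\exp(2\pi\mathrm ijk/T).$$
Since $\sum_j\|E_jV\|^2\le\|V\|^2$ for every fixed vector $V$, the triangle inequality gives
$$\Big(\sum_j\|E_jG_j\|^2\Big)^{1/2}\le\|G_T\|+\|\hat G_0\|+\sum_{k=1}^{T-1}\|\hat G_k\|.\tag{14}$$
We have $\|G_T\|\le\sqrt T$. Also $\|\hat G_0\|\le\sqrt T$, because for $0\le j\le T$ the vector $\tilde G_j$ is a convex combination of $G_j$ and $G_j-G_T$.

Fix $1\le j\le T/2$ and consider the increments $G_{i+j}-G_i$ for $0\le i<T$. Their squared norms are at most $j$, except for fewer than $j$ of them, whose squared norms are at most $2j$. Their mean is $\frac jTG_T$, and subtracting it gives the increments of $\tilde G$. By Parseval's identity,
$$4\sum_{k}\sin^2(\pi jk/T)\,\|\hat G_k\|^2\le j+j^2/T .$$
Parseval's identity for the indicator of $k$ consecutive residues modulo $T$ gives
$$\sum_{j=1}^{T-1}\frac{\sin^2(\pi jk/T)}{\sin^2(\pi j/T)}=k(T-k).$$
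Combine these two facts, using the symmetry $j\leftrightarrow T-j$ and the inequality $1/\sin^2\varphi\le1+1/\varphi^2$ on $(0,\pi/2]$. We obtain
$$\sum_kk(T-k)\|\hat G_k\|^2\le\frac12\sum_{j\le T/2}\Big(j+\frac{j^2}T\Big)\Big(1+\frac{T^2}{\pi^2j^2}\Big)\le\frac{T^2}{2\pi^2}(\log T+5).$$
Finally, $\sum_{k=1}^{T-1}\frac1{k(T-k)}\le\frac2T(\log T+1)$. By Cauchy–Schwarz, the last sum in (14) is at most $\sqrt T(\log T+3)/\pi$. ∎

Apply Lemma 3 to $G_j=(g^{s+j}-g^s)/(\eta\sqrt{\delta\gamma^s})$, with $E_j$ the restriction to time $s+j$. Its hypothesis follows from (13). By (12), we obtain the block estimate
$$\|(\alpha-g^s)_{[s,s+T]}\|\le\eta\,\Lambda_T\sqrt{\delta\gamma^sT}.\tag{15}$$
It remains to show that blocks of length about $N$ suffice.

**Theorem 2.** *Under Assumption 1 with $n_x\le n$, for every integer $T\ge1$,*
$$\mathcal R\le\varepsilon^2\kappa^8\Big(1+\frac TN\Big)\Big(\frac{\log T}\pi+\sqrt{\frac NT}+6\Big)^2\hat e .\tag{16}$$

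**Proof.** Let $\beta^2=(1-\gamma)T/(1-\gamma^T)$. Since $\gamma^T\le1/(1+(1-\gamma)T)$, we have $1\le\beta^2\le1+T/N$.

(i) *The case $N=1/(1-\gamma)$.* By (15) with $s=0$ and Proposition 2,
$$\|(\alpha-a^*)_{<T}\|\le X:=\eta\sqrt{\delta T}\,\big(\Lambda_T+\sqrt{N/T}\big).$$
By Lemma 1(b), the sequence $\alpha_{<T}+a^*_{\ge T}$ costs at most $v^*(x)+(1+\varepsilon)X^2$. Hence, under $\hat\pi$,
$$\mathbb E\Big[\sum_{t<T}\gamma^t\ell(z_t)+\gamma^Tv^*(x_T)\Big]\le v^*(x)+(1+\varepsilon)X^2 .$$
This holds for every $x$. Iterating it gives $\mathcal R\le(1+\varepsilon)X^2/(1-\gamma^T)$, which implies (16).

(ii) *The case $N=n$.* We compare $\alpha$ with the delayed sequence $y=d+\Pi\alpha\in\mathcal D$. The first step is to show that the two sequences generate nearby states.

The sequence $y-\alpha$ is a martingale difference sequence with zero initial entry. Its entry at time $t\ge1$ equals that of $(I-\Pi)(\alpha^{[t-1]}-\alpha^{[t]})$. By (13),
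$$\gamma^t\,\mathbb E|y_t-\alpha_t|^2\le\kappa^2\delta\gamma^{t-1}.$$
The states generated by $y$ and $\alpha$ differ by $\zeta_{s+1}=\sum_{t=1}^sA_K^{s-t}B(y_t-\alpha_t)$. Let $p_j=\gamma^{j+1}\|A_K^jB\|_F^2$. Since $\gamma BB^\top\preceq I-\gamma A_KA_K^\top$, telescoping and taking traces gives $\sum_jp_j\le n$. By orthogonality of martingale differences,
$$Z_s^2:=\gamma^{s+1}\,\mathbb E|\zeta_{s+1}|^2\le\kappa^2\delta\sum_{j<s}p_j\gamma^{s-j-1},\qquad\text{so}\qquad\sum_{k\ge0}Z_{kT}^2\le\frac{\kappa^2\delta n}{1-\gamma^T}.\tag{17}$$

We now show that $y$ is nearly optimal in $\mathcal D$. Equations (5) and (11) give $\|(y^{[s]}-\alpha^{[s]})_{>s}\|\le\eta Z_s$. Equation (11) also gives $(y-\alpha^{[s]})_{>s}=\Pi(\alpha-g^s)_{>s}$. Together with (15), these yield
$$\|(y-y^{[s]})_{(s,s+T]}\|\le X_s:=\eta\big(\Lambda_T\sqrt{\delta\gamma^sT}+Z_s\big).$$
Replace the entries of $y^{[s]}$ on $(s,s+T]$ by those of $y$. The resulting sequence is admissible in the definitions of both $y^{[s]}$ and $y^{[s+T]}$. By Lemma 1(b),
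$$J(y^{[s+T]})\le J(y^{[s]})+(1+\varepsilon)X_s^2 .$$
The sequence $y^{[0]}=\alpha^{[0]}$ minimizes $J$ on $\mathcal D$, and $y^{[kT]}\in\mathcal D$ agrees with $y$ up to time $kT$. Sum the last inequality over $s=0,T,\dots,(k-1)T$, apply Lemma 1(b) on $\mathcal D$, and let $k\to\infty$. With (17), this gives
$$\|\Pi(\alpha-g^0)\|=\|y-\alpha^{[0]}\|\le\kappa\Big(\sum_kX_{kT}^2\Big)^{1/2}\le\eta\kappa^2\beta\big(\Lambda_T+\sqrt{n/T}\big)\sqrt{\hat e}.$$

Finally, by Proposition 1, $\alpha_t$ and $a_t^*$ are $\eta$-Lipschitz functions of their respective states. Their conditional variances given $\mathcal G_{t-1}$ are thus at most $\eta^2\,\mathrm{Tr}\,\Sigma$. Hence $\|(I-\Pi)\alpha\|$ and $\|(I-\Pi)a^*\|$ are at most $\eta\sqrt e$, and
$$\begin{aligned}\|\alpha-a^*\|&\le\|\Pi(\alpha-g^0)\|+\|g^0-a^*\|+2\eta\sqrt e\\&\le\eta\kappa^2\beta\big(\Lambda_T+\sqrt{n/T}+3\big)\sqrt{\hat e}.\end{aligned}$$
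Since $v_{\hat\pi}(x)-v^*(x)\le(1+\varepsilon)\|\alpha-a^*\|^2$, this proves (16). ∎

## 5 Worst-case systems

In this last section, we show that Theorems 1 and 2 are tight. The examples have two inputs. The first can cancel an observed disturbance. The second buys an insurance that pays only when the disturbance is not cancelled. The RLP expects cancellation to fail from the next step on, so its policy keeps buying insurance that it never uses.

### 5.1 Construction

Fix an integer $D\ge1$ and real numbers $h_{1-D},\dots,h_D$ such that
$$\Big|\sum_kh_k\exp(\mathrm ik\omega)\Big|\le1\qquad\forall\omega.\tag{18}$$
By the Fejér–Riesz theorem, there are real $\tilde h_{1-D},\dots,\tilde h_D$ such that the squared moduli of the two frequency responses sum to one.

The input is $u_t=(u_t^1,b_t)$. The first state obeys $s_{t+1}=\pm1$, with independent equiprobable signs. Let $c_t=u^1_t-s_t$. The remaining states are shift registers that store $c_{t-1},\dots,c_{t-D+1}$ and $b_{t-1},\dots,b_{t-2D+1}$. This is a system of the form (1) with $3D-1$ states and nilpotent $A$.

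Define
$$m_j=\sum_k\gamma^{-k/2}h_k\,b_{j-k},\qquad\tilde m_j=\sum_k\gamma^{-k/2}\tilde h_k\,b_{j-k}.$$
With $t'=t-D+1$, the quantities $c_{t'}$, $m_{t'}$ and $\tilde m_{t'}$ are linear in $z_t$. For $\lambda>0$, the nominal cost
$$\ell_0(z_t)=\gamma^{1-D}\big(c_{t'}^2+m_{t'}^2+\tilde m_{t'}^2\big)+\lambda\Big(s_t^2+\frac1D\sum_{j=0}^{D-1}\gamma^{-j}c_{t-j}^2+\frac1{2D}\sum_{j=0}^{2D-1}\gamma^{-j}b_{t-j}^2\Big)$$
is positive definite.

Extend $b$ and $c$ by zero before the initially stored entries, and apply Parseval's identity to $(\gamma^{t/2}b_t)_{t\in\mathbb Z}$. The terms with negative time index depend only on the initial registers. Hence
$$\sum_{t\ge0}\gamma^t\ell_0(z_t)=C_0+\sum_{t\ge0}\gamma^t\big[(1+\lambda)(c_t^2+b_t^2)+\lambda s_t^2\big],\tag{19}$$
where $C_0$ is a quadratic form in those registers. The nominal optimal policy is therefore $c=b=0$, and
$$e=\frac{\lambda\gamma}{1-\gamma},\qquad\Delta e=\frac{(1+\lambda)\gamma}{1-\gamma}.\tag{20}$$

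The actual cost is
$$\ell(z_t)=\ell_0(z_t)+\gamma^{1-D}\psi(c_{t'},m_{t'}),$$
where $\psi$ is even in $c$ and has a $2\varepsilon$-Lipschitz gradient. Then $\ell$ is $\varepsilon$-close to $\ell_0$, and the perturbation adds $\sum_{j\ge1-D}\gamma^j\psi(c_j,m_j)$ to (19).

To describe the plan of the RLP, define for $t,j\in\mathbb Z$
$$\sigma_t=\sum_{k>-\max\{t,0\}}\gamma^{k/2}h_k,\qquad\mu_j=\sum_k\gamma^{-k/2}h_k\,\sigma_{j-k},$$
and set
$$S=\sum_{k\ge1}\gamma^{(k-1)/2}h_k,\qquad M=\sum_{i,k}\gamma^{(i-k)/2}|h_ih_k|,\qquad W=\max_j\mu_j-\min_j\mu_j .$$
Note that $\sigma_0=\sqrt\gamma\,S$, $\;|\mu_j|\le M$ and $W\le2M$.

**Proposition 3.** *Let $h\ne0$, $\theta>0$ and $\theta'=(1+\lambda)\theta$. Suppose that*
$$\psi(0,m)=0\ \text{ for }|m|\le\theta M,\qquad\partial_m\psi(1,\theta\mu_j)=-2\theta'\ \text{ for all }j.\tag{21}$$
*Then Assumption 1 holds and $\mathcal R\ge\theta^2S^2\Delta e$.*

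**Proof.** By (21) and evenness, $\nabla\psi(0,m)=0$ for $|m|\le\theta M$. In particular, the convex function $\ell$ attains its minimum, zero, at the origin. So Assumption 1 holds.

Let $\mathcal X$ be the set of states whose stored values of $c$ are zero and whose stored values of $b$ equal $\theta\sigma_0$. From such a state, consider the delayed plan
$$c_0=0,\qquad u_t^1=0\quad(t\ge1),\qquad b_t=\theta\sigma_t\quad(t\ge0).$$
It produces $c_t=-s_t=\pm1$ for $t\ge1$, and the deterministic values $m_j=\theta\mu_j$. By (19) and (21), the pathwise derivative of the total cost with respect to $b_t$ is
$$2\gamma^t\Big[(1+\lambda)b_t-\theta'\sum_{k>-t}\gamma^{k/2}h_k\Big]=0 .$$
The derivative with respect to $u^1_t$ is $\gamma^t[2(1+\lambda)c_t+\partial_c\psi(c_t,m_t)]$. It vanishes for $t=0$. For $t\ge1$ it is an odd function of $s_t$, so its conditional mean given $\mathcal G_{t-1}$ is zero. By convexity, the plan is optimal among delayed inputs.

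By Proposition 1, $\hat\pi$ thus plays $c=0$ and $b=\theta\sigma_0$ on $\mathcal X$, and leaves $\mathcal X$ invariant. Compare it with the policy $c=b=0$. Under both policies $c_j=0$ and $|m_j|\le\theta M$ for all $j$, so $\psi$ contributes nothing. By (19), their costs differ by $(1+\lambda)\theta^2\sigma_0^2/(1-\gamma)=\theta^2S^2\Delta e$. ∎

**Proposition 4.** *Let $h\ne0$ satisfy (18), and let $n\ge3D-1$. Then $\rho(\varepsilon,\gamma,n)\ge\theta^2S^2$ for every $\theta>0$ that satisfies one of the conditions*

*(A) $\;\theta(\theta W+5)<\varepsilon$;*

*(B) $\;\theta M\le\frac12$ and $\theta<\varepsilon(1-\theta M)$.*

**Proof.** By (20), $\Delta e/(\hat e+e)\to1$ as $\lambda\to0$. It therefore suffices to construct $\psi$ for all small $\lambda$.

(A) Let $\chi(c)=c^2$ for $|c|\le1$, and $\chi(c)=2-(2-|c|)_+^2$ otherwise. Let $I$ be the smallest interval containing all $\theta\mu_j$. Let $\phi$ vanish at its midpoint and have derivative $\phi'(m)=-2\theta'(1-\mathrm{dist}(m,I))_+$. Then $\psi(c,m)=\chi(c)\phi(m)$ satisfies (21). Almost everywhere,
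$$|\chi|,|\chi'|,|\chi''|\le2,\qquad|\phi|\le\theta'(\theta W+1),\qquad|\phi'|,|\phi''|\le2\theta' .$$
Thus $\nabla\psi$ is Lipschitz with constant $2\theta'(\theta W+5)$, which is at most $2\varepsilon$ for small $\lambda$.

(B) Consider
$$f(c,m)=\begin{cases}-2m|c|,&|m|\le|c|,\\-\mathrm{sgn}(m)(c^2+m^2),&|m|\ge|c|.\end{cases}$$
Values and gradients agree on $|m|=|c|$, and each piece has a Hessian of norm $2$. So $\nabla f$ is $2$-Lipschitz. With $\nu=\theta M$, take
$$\psi(c,m)=\frac{\theta'}{1-\nu}\Big[\frac{f(c,m+\nu)+f(c,m-\nu)}2+2\nu m\Big].$$
Its gradient is $2\varepsilon$-Lipschitz for small $\lambda$. For $|m|\le\nu\le\frac12$, substitution gives $\psi(0,m)=0$ and $\psi(1,m)=-2\theta'm$. ∎

### 5.2 Choice of the filter

We need a filter of gain at most one whose one-sided sum $S$ is large. Consider the tapered Hilbert transformer
$$h_k=\frac2{\pi(2k-1)}\Big(1-\frac{|2k-1|}{2D}\Big),\qquad1-D\le k\le D,\tag{22}$$
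and let $S_0=\sum_{k\ge1}h_k$.

**Lemma 4.** *The filter (22) satisfies (18) and $\log(D+1)\le\pi S_0\le1+\log D$. Moreover,*
$$\gamma^{D/2}S_0\le S\le S_0,\qquad M\le4\gamma^{-D}S_0^2,\qquad W\le\tfrac12S_0^2+S_0+8(\gamma^{-D}-1)S_0^2 .$$

**Proof.** The sum $\sum_kh_k\exp(\mathrm i(2k-1)\varphi)$ is $\mathrm i$ times a Fejér mean of $\mathrm{sgn}\sin\varphi$. The Fejér kernel is nonnegative with unit mass, so (18) holds. The bounds on $S_0$ follow from $\pi S_0=1+\sum_{k=2}^D(k-\frac12)^{-1}$. Those on $S$ and $M$ follow from $h_k\ge0$ for $k\ge1$ and $h_{1-k}=-h_k$.

To bound $W$, first set $\gamma=1$ in the definitions of $\sigma$ and $\mu$. Then $\sigma_{t-1}-\sigma_t$ equals $h_t$ for $1\le t\le D$ and zero otherwise, and
$$\mu_j=\sum_{k\ge1}h_k\,(\sigma_{j-k}-\sigma_{j+k-1}).$$
The bracket is a sum of at most $2k-1$ distinct terms of the decreasing sequence $h_1,\dots,h_D$. It therefore lies between $0$ and $\sum_{1\le i<k}h_i+kh_k$, and $kh_k\le1$. Hence $0\le\mu_j\le\frac12S_0^2+S_0$.

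Restoring $\gamma$ multiplies each product $h_ih_k$ in $\mu_j$ by $\gamma^{(i-k)/2}$. This changes $\mu_j$ by at most $4(\gamma^{-D}-1)S_0^2$. ∎

### 5.3 The worst-case loss

**Theorem 3.** *There are universal constants $C_1,C_2>0$ such that, for all $\varepsilon,\gamma\in(0,1)$ and $n\ge2$,*
$$C_1\min\{\varepsilon,\varepsilon^2(1+\log N)^2\}\le\rho(\varepsilon,\gamma,n)\le C_2\min\{\varepsilon,\varepsilon^2(1+\log N)^2\}.\tag{23}$$
*Moreover, along any sequence of parameters with $N\to\infty$,*
$$\rho\sim\frac{\varepsilon^2\log^2N}{\pi^2}\quad\text{if }\ \varepsilon\log^2N\to0,\qquad\quad\rho\sim2\varepsilon\quad\text{if }\ \varepsilon\log^2N\to\infty .\tag{24}$$
*In particular, $\sup_{\gamma,n}\rho(\varepsilon,\gamma,n)=2\varepsilon$ for every $\varepsilon\in(0,1)$.*

**Proof.** (i) *Upper bound in (23).* Theorem 1 gives $\rho\le2\varepsilon$, which suffices when $\varepsilon>\frac14$. Otherwise $\kappa\le3$, and we also apply Theorem 2 with $T=\lceil N\rceil$.

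(ii) *Lower bound in (23).* Since $W\le2M$, condition (A) holds for $\theta=\min\{\varepsilon/11,\sqrt{\varepsilon/(4M)}\}$. Hence
$$\rho\ge\min\Big\{\frac{\varepsilon^2S^2}{121},\ \frac{\varepsilon S^2}{4M}\Big\}.$$
If $N<3$, take $D=1$, $h_0=0$ and $h_1=1$, so that $S=M=1$. If $N\ge3$, take (22) with $D=\lfloor N/3\rfloor$. Then $\gamma^D\ge1-D/N\ge\frac23$. Lemma 4 gives $S^2/M\ge\frac19$ and $S^2\ge\frac2{3\pi^2}\log^2(D+1)$, as required.

For (24), use the filter (22) with $D=\lfloor N/\log N\rfloor$. For large $N$ we have $3D-1\le n$, and $\gamma^D\to1$. By Lemma 4,
$$S\sim\frac{\log N}\pi,\qquad M=O(\log^2N),\qquad W\le\big(\tfrac12+o(1)\big)S^2 .$$

(iii) *The regime $\varepsilon\log^2N\to0$.* Here $\kappa\to1$, and Theorem 2 with $T=D$ gives the upper bound. Since $\varepsilon M\to0$, the choice $\theta=\varepsilon(1-\varepsilon M)$ eventually satisfies (B). It gives $\rho\ge(1-o(1))\varepsilon^2S^2$.

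(iv) *The regime $\varepsilon\log^2N\to\infty$.* The upper bound is Theorem 1. Fix $\tau\in(0,1)$ and let $\theta=\sqrt{2\tau\varepsilon}/S$. Then $\theta^2W\le(\tau+o(1))\varepsilon$ and $\theta=o(\varepsilon)$, so (A) eventually holds. Hence $\rho\ge2\tau\varepsilon$ eventually, and $\tau$ is arbitrary. ∎

In these examples $e/\hat e\to0$, so the loss is governed by the shift $\Delta e$, which has no effect on the policy in the LQ case. This shift can be much larger than the optimal cost.

**Corollary 1.** *For every $\varepsilon,\gamma\in(0,1)$, the ratio $v_{\hat\pi}(0)/v^*(0)$ is unbounded over problems with two states and two inputs that satisfy Assumption 1 and $\ell(0)=0$. On all such problems, the nominal policy $u=Kx$ has ratio at most $(1+\varepsilon)/(1-\varepsilon)$.*

**Proof.** Take $D=1$, $h_0=0$, $h_1=1$, and construction (B) with $\theta=\varepsilon/3$. The stored value $b_{-1}$ enters the first-order conditions in Proposition 3 only through $\nabla\psi(0,m_0)$, which also vanishes when $b_{-1}=0$. The same plan is therefore optimal from the origin, and the next state lies in $\mathcal X$. Thus $v_{\hat\pi}(0)=e+\theta^2\Delta e$, while $0<v^*(0)\le e$. By (20), the ratio is at least $\varepsilon^2/(9\lambda)$, and $\lambda$ can be arbitrarily small.

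For the second claim, $\ell\ge0$ and $\ell(0)=0$ imply $(1-\varepsilon)\ell_0\le\ell\le(1+\varepsilon)\ell_0$. ∎

## 6 Conclusions

We determined, up to universal constants, the worst-case loss of the RLP policy on linear systems with smooth strongly convex costs, and we found the exact constants in two asymptotic regimes. The exactness of the RLP on LQ problems is stable under perturbations of the cost when the loss is measured against $\hat e+e$. It is not stable relative to the optimal cost. When $\ell(0)=0$ we have $\hat q(0,0)\ge(1-\varepsilon)\hat e$, so the bounds also give the certificate $\mathcal R\le2\rho\,\hat q(0,0)/(1-\varepsilon)$ in terms of the solution of the program.

The exact asymptotics when $\varepsilon\log^2N$ stays of order one remain open. Our examples use two inputs, binary noise and a cost that couples state and input, and narrower classes may admit better bounds. Finally, the results concern the exact solution of the RLP. Errors due to basis functions and constraint sampling, as well as nonlinear dynamics, require a separate analysis.
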